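# Convergence of Symmetric Fixed Point ICA Algorithms Without a Rank Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Erdogan showed that the fixed point ICA algorithm with symmetric orthogonalization increases a smooth convex objective monotonically, assuming that the gradient is nonsingular at every unitary matrix. Later proofs that the iterates converge keep a rank condition or require strong convexity. This article needs neither. For a convex real analytic objective, the gradients converge along every run, and all runs converge if and only if distinct stationary points have distinct gradients. For the sample contrasts of complex ICA we prove more. Under a mild condition on the nonlinearity, which need not be analytic, every run converges linearly for almost every data set with $p$ channels and at least $6p^2$ samples. For analytic nonlinearities, the limit from any prescribed start is almost surely a local maximum, strict up to phases. We also construct a polynomial objective, convex on the unit ball, with a divergent run whose gradients are all nonsingular. Finally, we show that the rank assumption fails for kurtosis, and that every kurtosis run nevertheless converges.

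**Index Terms**—Convergence, fixed point algorithms, independent component analysis (ICA), polar decomposition, symmetric orthogonalization, transversality.

## I. INTRODUCTION

Parallel algorithms for independent component analysis (ICA) search for a unitary separator that maximizes a contrast function. The simplest one replaces the separator by the unitary polar factor of the gradient. Extending the one-unit analysis of Regalia and Kofidis [2], Erdogan [1, Theorem 4] proved that this algorithm is monotonically convergent for smooth convex objectives, under the standing assumption that the gradient has full rank on the unitary group. The argument gives convergence of the objective values. It does not decide whether the separators converge, how fast they do so, or whether the limit is a maximum.

The same iteration is known in optimization as the generalized power method [3]. The closest results on its iterates are of two kinds.

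- *Results with a rank condition.* Li and Zhang [4, Theorem 4.5] proved convergence for convex analytic objectives when the gradients stay uniformly nonsingular along the run. Rank conditions at accumulation points are used by R.-C. Li [5] and, for sparse principal components, by Shams Solari [6].
- *Results with strong convexity.* Aktaş and Kroer [7] treat smooth, strongly convex objectives with the Kurdyka–Łojasiewicz property. Related results for difference-of-convex programs appear in [8].

Neither hypothesis can be taken for granted in ICA. The kurtosis objective of [1] is not strongly convex, and its gradient can be singular (Section V).

We strengthen [1, Theorem 4] in two ways, leaving the algorithm unchanged. Theorem 2 removes both hypotheses for analytic objectives and gives a necessary and sufficient condition for all runs to converge. Theorem 3 treats contrasts computed from data. It gives almost sure linear convergence from every start without assuming a Łojasiewicz inequality. For analytic nonlinearities it also gives almost sure convergence to a local maximum, although the iteration may be discontinuous. Proposition 1 shows that the hypotheses of Theorem 2 cannot be omitted.

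Several ideas come from earlier work. Theorem 2 combines the Łojasiewicz method [9] with a form of the cocoercivity inequality of Baillon and Haddad [10]. Genericity of the data was used for alternating polar iterations on tensors in [11], [12]. Saddle avoidance through center-stable manifolds follows [13], and analyticity was used in that setting in [14]. The parameter count in Lemma 3 is in the spirit of [15].

Section II fixes the setup, and Section III describes the critical points. Section IV contains the convergence theorems, Section V treats kurtosis, and Section VI concludes. Two longer proofs are given in the appendices.

## II. ICA SETUP

We use the following setting.

- There are $p\ge2$ whitened complex mixtures $\mathbf x$, and the outputs are $\mathbf z=\Theta^T\mathbf x$, where $\Theta$ lies in the unitary group $\mathcal U$. We put $\mathcal D=\{\Theta:\Theta^H\Theta\preceq I\}$.

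- The objective $\mathcal J$ is continuously differentiable near $\mathcal D$ and convex on $\mathcal D$. Gradients and norms refer to $\langle A,B\rangle=\Re\,\mathrm{Tr}(A^HB)$. All dimensions are real.

- A *polar factor* of $\Upsilon$ is a unitary $Q$ with $\Upsilon=QS$ and $S\succeq0$. Equivalently, $Q$ maximizes $\langle\Upsilon,\cdot\rangle$ over $\mathcal U$. For nonsingular $\Upsilon$ it is unique and equals $\mathcal M(\Upsilon)=\Upsilon(\Upsilon^H\Upsilon)^{-1/2}$. A *run* is any sequence in $\mathcal U$ with
$$\Upsilon_k:=\nabla\mathcal J(\Theta_k)=\Theta_{k+1}S_k,\qquad S_k\succeq0. \tag{1}$$
When $\Upsilon_k$ is singular, any polar factor may be chosen.

- Let $R(\Theta)$ be the skew-Hermitian part of $\Theta^H\nabla\mathcal J(\Theta)$. It represents the gradient of $\mathcal J|_{\mathcal U}$. A unitary $\Theta$ is *critical* if $R(\Theta)=0$. It is *stationary* if it is a polar factor of its own gradient.

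- Let the rows of $Y\in\mathbb C^{N\times p}$ be observed samples, and let $X=Y(Y^HY/N)^{-1/2}$ be the whitened data. The *sample contrast* of a nonlinearity $G(u)=f(|u|)$ is
$$\mathcal J_X(\Theta)=\frac1N\sum_{t=1}^N\sum_{j=1}^pG\big((X\Theta)_{tj}\big). \tag{2}$$
"Almost every $Y$" refers to Lebesgue measure. Such a statement holds with probability one whenever the samples have a joint density.

- A smooth function is *flat* at a point if it vanishes there together with all its derivatives. We call $G$ *admissible* if it is convex and $C^1$ on $\mathbb C$, it is $C^\infty$ away from $0$, and $\nabla\Delta G$ is flat at no $u\ne0$. Here $\Delta$ is the Laplacian.

Every convex radial $C^1$ function that is analytic away from $0$ is admissible, except for $c_1|u|^2+c_0$. Indeed, flatness would make $\Delta G$ constant, so that $G=c_1|u|^2+c_0+c_2\log|u|$, and continuity forces $c_2=0$. Examples are $\log\cosh|u|$, $\sqrt{1+|u|^2}$, and $|u|^q$ with $q>1$, $q\ne2$.

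For (2), the shift used in [1, Sec. IV-B] amounts to replacing $G$ by $G+\gamma|u|^2$. Nonconvex choices such as $\log(1+|u|^2)$ are therefore covered once $\gamma$ makes this sum convex.

## III. CRITICAL POINTS OF THE SYMMETRIC ALGORITHM

Along a run, write
$$D_k=\Theta_{k+1}-\Theta_k,\qquad \delta_k=\mathcal J(\Theta_{k+1})-\mathcal J(\Theta_k),\qquad \beta_k=\delta_k-\langle\Upsilon_k,D_k\rangle .$$
Let $L>0$ bound the spectral norm of $\nabla\mathcal J$ on $\mathcal U$. The first lemma collects standard consequences of the monotonicity argument of [1], [3].

*Lemma 1:* Every run satisfies
$$0\le\beta_k\le\delta_k,\qquad \|R(\Theta_k)\|^2\le2L\delta_k,\qquad \sigma_{\min}(\Upsilon_k)\|D_k\|^2\le2\delta_k. \tag{3}$$
The values $\mathcal J(\Theta_k)$ increase to a limit $\mathcal J_*$, and every accumulation point is stationary.

*Proof:* Convexity gives $\beta_k\ge0$. Expanding the square and using (1) gives $\langle\Upsilon_k,D_k\rangle=\frac12\|D_kS_k^{1/2}\|^2$. Moreover, $R(\Theta_k)$ is the skew-Hermitian part of $\Theta_k^HD_kS_k$. These facts imply (3).

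Since $\mathcal J$ is bounded on $\mathcal U$, the values converge and $\delta_k\to0$. The function
$$\mathrm{gap}(\Theta)=\max_{Q\in\mathcal U}\langle\nabla\mathcal J(\Theta),Q-\Theta\rangle$$
is continuous, vanishes exactly at the stationary points, and is at most $\delta_k$ at $\Theta_k$. ■

Let $\Theta$ be a critical point near which $\mathcal J$ is smooth, and put $S=\Theta^H\nabla\mathcal J(\Theta)$. On skew-Hermitian matrices define the symmetric forms
$$a(A,B)=\nabla^2\mathcal J(\Theta)[\Theta A,\Theta B],\qquad b(A,B)=\langle AS,B\rangle .$$

*Lemma 2:* The Hessian of $\mathcal J|_{\mathcal U}$ at $\Theta$ is $a-b$. Suppose that $S\succ0$. Then the derivative of $\mathcal M\circ\nabla\mathcal J:\mathcal U\to\mathcal U$ at $\Theta$ is invertible if $a$ is positive definite. It has an eigenvalue larger than $1$ if $a-b$ is positive in some direction.

*Proof:* The second derivative of $\mathcal J(\Theta e^{tA})$ at $t=0$ is $a(A,A)+\langle S,A^2\rangle=(a-b)(A,A)$.

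Let the derivative of the iteration send $\Theta A$ to $\Theta A'$. The matrix $\mathcal M(\nabla\mathcal J)^H\nabla\mathcal J$ is always Hermitian, and hence so is its derivative $-A'S+\Theta^H\nabla^2\mathcal J[\Theta A]$. Pairing with skew-Hermitian matrices gives $b(A',\cdot)=a(A,\cdot)$. Since $b$ is an inner product, both claims follow. ■

A sample contrast is unchanged when $\Theta$ is multiplied on the right by a diagonal unitary matrix. Its critical points therefore come in tori, which we call *phase orbits*. For almost all data this is the only degeneracy.

*Theorem 1:* Let $G$ be admissible and $N\ge6p^2$. For almost every $Y$, every critical point $\Theta$ of $\mathcal J_X$ has the following properties.

1. No entry of $X\Theta$ is zero, so $\mathcal J_X$ is smooth near $\Theta$.
2. The gradient $\nabla\mathcal J_X(\Theta)$ is nonsingular.
3. The kernel of $a-b$ consists of the diagonal skew-Hermitian matrices.
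4. If $G$ is analytic away from $0$, then $a$ is positive definite.

In particular, the critical points form finitely many phase orbits.

*Proof:* See Appendix I. ■

## IV. CONVERGENCE OF THE ITERATES

### A. Convex Analytic Objective Functions

When the gradient approaches a singular matrix, (3) gives no control of the step $D_k$. The increments $\delta_k$ still control the change in the gradient.

*Theorem 2:* Let $\mathcal J$ be real analytic near $\mathcal D$ and convex on $\mathcal D$.

(a) Along every run, $\sum_k\|\Upsilon_{k+1}-\Upsilon_k\|<\infty$. The limit $\Upsilon_*$ satisfies $\|\Upsilon_k-\Upsilon_*\|=O(k^{-\epsilon})$ for some $\epsilon>0$. If $\Upsilon_*$ is nonsingular, the run converges.

(b) All runs converge if and only if
$$\text{distinct stationary points have distinct gradients.} \tag{4}$$
In that case each run tends to a stationary point at a rate $O(k^{-\epsilon'})$, for some $\epsilon'>0$.

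(c) Condition (4) holds in each of the following cases:

- the gradient is nonsingular on $\mathcal U$;
- $\mathcal J$ is strictly convex on $\mathcal D$;
- $\mathcal J$ is analytic on $\mathbb C^{p\times p}$ and is constant on no real line.

*Proof:* (a) Put $e_k=\mathcal J_*-\mathcal J(\Theta_k)$. By the Łojasiewicz gradient inequality [16, Prop. 6.8] and the compactness of $\mathcal U$, there are $c>0$ and $\alpha\in(0,1)$ such that
$$\|R(\Theta)\|^2\ge c\,|\mathcal J(\Theta)-\mathcal J_*|^{1+\alpha}$$
whenever $\Theta\in\mathcal U$ and $|\mathcal J(\Theta)-\mathcal J_*|$ is small. By (3), $e_k-e_{k+1}\ge c'e_k^{1+\alpha}$ for large $k$. Hence $e_{k+1}^{-\alpha}-e_k^{-\alpha}\ge\alpha c'$ as long as $e_{k+1}>0$, and so $e_k=O(k^{-1/\alpha})$.

Let $H(t)$ be the Euclidean Hessian of $\mathcal J$ at $\Theta_k+tD_k\in\mathcal D$. Then $0\preceq H(t)\preceq L'I$ for a constant $L'$, so
$$\delta_k\ge\beta_k=\int_0^1(1-t)\langle H(t)D_k,D_k\rangle\,dt\ge\frac1{L'}\int_0^1(1-t)\|H(t)D_k\|^2dt .$$
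Split the integral $\Upsilon_{k+1}-\Upsilon_k=\int_0^1H(t)D_k\,dt$ at $1-\tau$, where $0<\tau<1$. Applying the Cauchy–Schwarz inequality to the first part gives
$$\|\Upsilon_{k+1}-\Upsilon_k\|\le\sqrt{L'\delta_k\log(1/\tau)}+2\sqrt p\,L'\tau .$$
Take $\tau=\delta_k$ for large $k$, or let $\tau\to0$ if $\delta_k=0$. This yields $\|\Upsilon_{k+1}-\Upsilon_k\|=O(\delta_k^\nu)$ for every $\nu\in(0,1/2)$.

Choose $\nu$ with $\alpha/(1+\alpha)<\nu<1/2$. By Hölder's inequality,
$$\sum_{n\le k<2n}\delta_k^\nu\le n^{1-\nu}e_n^\nu=O(n^{-\epsilon}),\qquad \epsilon=\nu+\nu/\alpha-1>0 .$$
Summing over the blocks that start at $n,2n,4n,\dots$ proves the claims about $\Upsilon_k$. If $\Upsilon_*$ is nonsingular, then $\Theta_k\to\mathcal M(\Upsilon_*)$ by continuity.

(b) By Lemma 1 and (a), every accumulation point is stationary and has gradient $\Upsilon_*$. Under (4) there is only one such point, say $\Theta_*$. The continuous subanalytic function
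$$\psi(\Theta)=\mathrm{gap}(\Theta)+\|\nabla\mathcal J(\Theta)-\Upsilon_*\|$$
then vanishes on $\mathcal U$ only at $\Theta_*$. By [16, Theorem 6.4], $\psi(\Theta)\ge c\|\Theta-\Theta_*\|^r$ on $\mathcal U$ for some $c,r>0$. Since $\psi(\Theta_k)\le e_k+\|\Upsilon_k-\Upsilon_*\|$, the rate follows.

Conversely, two distinct stationary points with a common gradient are both polar factors of it. The sequence that alternates between them is a divergent run.

(c) Suppose that stationary points $\Theta\ne\Theta'$ share a gradient $\Upsilon$. Then $\Upsilon$ has two polar factors and is singular. Both points maximize $\langle\Upsilon,\cdot\rangle$ over $\mathcal U$, so $\langle\Upsilon,\Theta'-\Theta\rangle=0$. The convex function $t\mapsto\mathcal J(\Theta+t(\Theta'-\Theta))$ thus has zero derivative at $0$ and $1$, and is constant on $[0,1]$. This rules out strict convexity. If $\mathcal J$ is analytic everywhere, it is constant on the whole line. ■

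For example, let $\mathcal J=\sum_jE\,G(z_j)$ with $G$ convex, radial and nonconstant. Then $G(u)\ge c|u|-C$ with $c>0$. Since $\mathbf x$ is white, $E|\theta^T\mathbf x|$ is a norm in $\theta$, so $\mathcal J$ is constant on no line. Consequently every run converges in each of two cases:

- $G$ is a polynomial and the required moments exist;
- $G$ is real analytic on $\mathbb C$ and $\mathbf x$ is bounded.

The second case covers digital communication sources and every finite whitened data set.

### B. Linear Convergence for Sample Contrasts

*Theorem 3:* Let $G$ be admissible and $N\ge6p^2$.

(a) For almost every $Y$, every run for $\mathcal J_X$ converges to a stationary point $\Theta_*$ with nonsingular gradient. Moreover, $\|\Theta_k-\Theta_*\|=O(\lambda^k)$, where $\lambda<1$ depends only on $G$ and $Y$.

(b) Suppose also that $G$ is analytic away from $0$, and fix any $\Theta_0\in\mathcal U$. For almost every $Y$, the run from $\Theta_0$ meets no singular gradient, and its limit is a local maximum of $\mathcal J_X|_{\mathcal U}$, strict up to phases. For almost every $Y$, the same holds from Haar-almost every start.

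*Proof of (a):* Take $Y$ as in Theorem 1. Near a critical phase orbit $\mathcal O$, property 3 and Taylor's formula give
$$\|R(\Theta)\|\ge c\,\mathrm{dist}(\Theta,\mathcal O),\qquad |\mathcal J_X(\Theta)-\mathcal J_X(\mathcal O)|\le C\,\mathrm{dist}(\Theta,\mathcal O)^2 .$$
Property 2 gives $\sigma_{\min}(\nabla\mathcal J_X)\ge\sigma>0$ there. As there are finitely many orbits, the constants can be chosen uniformly.

By Lemma 1, a run approaches the union of the critical orbits with value $\mathcal J_*$. With $e_k=\mathcal J_*-\mathcal J_X(\Theta_k)$, (3) then gives, for large $k$,
$$e_k-e_{k+1}\ge c'e_k,\qquad \|D_k\|^2\le2e_k/\sigma .$$
Thus $e_k$ and $\|D_k\|$ decay geometrically. ■

*Proof of (b):* We treat the data and the separator together, as one dynamical system for the outputs $Z=X\Theta$. These lie in the connected manifold
$$\mathcal S=\{Z\in\mathbb C^{N\times p}:Z^HZ=NI\},\qquad \dim\mathcal S=2Np-p^2 .$$
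Let $g=\nabla G$ act entrywise, and put
$$W(Z)=Z^Hg(Z)/N=\Theta^H\nabla\mathcal J_X(\Theta). \tag{5}$$
Since $g(u)$ is a real multiple of $u$, the matrix $W(Z)$ belongs to the space $\mathcal W$ of $p\times p$ matrices with real diagonal.

Let $\Omega\subset\mathcal S$ be the open set where $Z$ has no zero entry and $W(Z)$ is nonsingular. On $\Omega$, the algorithm is the analytic map $T(Z)=Z\mathcal M(W(Z))$.

*Step 1: $\Omega$ is connected and has full measure.* It suffices to show that the closed set $\mathcal S\setminus\Omega$ has Hausdorff codimension at least $2$.

Each condition $Z_{tj}=0$ defines a submanifold of codimension $2$. By Lemma 4(b) in Appendix I, $W:\mathcal S\to\mathcal W$ is a submersion at all remaining points outside a set of dimension at most $2Np-3p^2\le\dim\mathcal S-2$.

It remains to check that the singular matrices have codimension at least $2$ in $\mathcal W$. If $v$ has at least two nonzero entries, the map $W\mapsto Wv$ sends $\mathcal W$ onto $\mathbb C^p$. Thus $Wv=0$ imposes $2p$ conditions, while the complex line through $v$ has $2p-2$ parameters. If $v$ has only one nonzero entry, $Wv=0$ imposes $2p-1\ge3$ conditions, and there are finitely many such lines.

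*Step 2: preimages of null sets under $T$ are null.* The map $T$ preserves the column space of $Z$. Its derivative is therefore block triangular. One diagonal block is the identity on the tangent space of the Grassmannian. The other is the derivative of the iteration for fixed data.

Take data as in Theorem 1 and the limit of any run. This gives a fixed point of $T$ in $\Omega$, where $DT$ is invertible by Lemma 2 and property 4. The squared Jacobian of $T$ is analytic on the connected set $\Omega$, so it is nonzero almost everywhere. Hence $T$ is a local diffeomorphism off a null set, which proves the claim. In particular, the orbit of almost every $Z$ stays in $\Omega$.

*Step 3: unstable fixed points attract a null set.* Let $\mathcal F$ be the set of fixed points in $\Omega$ at which $DT$ is invertible and has an eigenvalue larger than $1$. By the center-stable manifold theorem [17, Theorem III.7], each point of $\mathcal F$ has a neighborhood such that the points whose forward orbits remain in it lie on a submanifold of positive codimension.

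Countably many of these neighborhoods cover $\mathcal F$. An orbit converging to a point of $\mathcal F$ must enter one of the corresponding submanifolds. By Step 2, the starting points of such orbits form a null set.

*Step 4: conclusion.* The map $Y\mapsto X\Theta_0$ is a submersion from the full rank matrices onto $\mathcal S$. Hence, for almost every $Y$, the point $X\Theta_0$ avoids the exceptional sets of Steps 2 and 3, and Theorem 1 applies.

By (a), its orbit converges to a fixed point in $\Omega$. There $DT$ is invertible, by Lemma 2 and property 4. The limit is not in $\mathcal F$, so $a-b\preceq0$ by Lemma 2. By property 3, it is a local maximum, strict up to phases. The final assertion follows from Fubini's theorem. ■

### C. Necessity of the Hypotheses

The divergent run in Theorem 2(b) uses the freedom to choose among polar factors. One might hope that a run converges whenever each step is uniquely determined. One might also hope that smoothness can replace analyticity. Both statements are false.

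*Proposition 1:*

(a) For $p=3$, there is a polynomial $\mathcal J$, convex on $\mathcal D$, with a divergent run in which every $\Upsilon_k$ is nonsingular.

(b) For $p=2$, there is a $C^\infty$ objective, strongly convex on $\mathcal D$ and with nonsingular gradient on $\mathcal U$, whose runs diverge from a nonempty open set of starts.

*Proof:* See Appendix II. ■

By (a), the uniform rank condition in [4, Theorem 4.5] cannot be relaxed to full rank at each step for objectives convex on $\mathcal D$. By (b), the hypotheses of [1, Theorem 4] do not imply convergence of the iterates.

## V. APPLICATION TO THE KURTOSIS OBJECTIVE

In terms of the overall unitary mapping $\Psi$ from sources to outputs, the objective studied in [1, Sec. V] is
$$\mathcal J(\Psi)=\sum_{n,m}|\kappa_m|\,|\Psi_{nm}|^4,\qquad \nabla\mathcal J(\Psi)=4(\Psi\odot\Psi\odot\bar\Psi)K .$$
Here $\kappa_m\ne0$ are the source kurtoses, $K=\mathrm{diag}(|\kappa_m|)$, and $\odot$ is the entrywise product.

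It is asserted in [1, App. II] that this gradient is nonsingular on $\mathcal U$. That argument infers the rank of a product $VDV^H$ from the rank of $V$, which is not valid for a general complex diagonal $D$.

*Proposition 2:* For $p\ge6$, the kurtosis gradient is singular at some Householder reflection. For every $p$, every run nevertheless converges to a single stationary point.

*Proof:* Let $\Psi=I-2vv^T$, where $v$ is a real unit vector. Put $w_i=v_i^3$ and $d_i=1-6v_i^2+12v_i^4>0$. Then $\Psi^{\odot3}=\mathrm{diag}(d_i)-8ww^T$, so
$$\det\Psi^{\odot3}=\Big(1-\sum_i\frac{8v_i^6}{d_i}\Big)\prod_id_i .$$
The sum is $8/7$ when $v$ has exactly five nonzero entries, all equal. It is $2/3$ when there are six. Since the sphere is connected, the determinant vanishes somewhere.

The objective is a strictly convex polynomial, so convergence follows from Theorem 2. ■

The sample version of this problem, with $G(u)=|u|^4$, is covered by both parts of Theorem 3.

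## VI. CONCLUSION

The monotonic convergence theorem of [1] has been strengthened as follows.

- For convex analytic objectives, the rank assumption is replaced by the necessary and sufficient condition (4), which holds for the kurtosis objective and the other analytic contrasts of Section IV-A.
- For admissible nonlinearities and almost all data, every run converges linearly, and the gradient at its limit has full rank.
- For analytic admissible nonlinearities, the limit from any prescribed start is almost surely a local maximum.

Theorem 3 concerns complex data, as in [1]. It does not assert that the local maximum is global, and the bound $N\ge6p^2$ has not been optimized.

## APPENDIX I
## PROOF OF THEOREM 1

*Lemma 3:* Let $\mathcal P$ be a manifold of dimension $m$. Let $F(y,\pi)$ be a smooth real function on an open subset of $\mathbb C^p\times\mathcal P$, such that no $F(\cdot,\pi)$ is flat at any point. Consider the matrices $Y\in\mathbb C^{N\times p}$ that have, for some $\pi$, at least $n$ rows $y_t$ with $F(y_t,\pi)=0$. They form a set of Hausdorff dimension at most $2Np+m-n$.

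*Proof:* At each zero of $F$, some $y$-derivative $F_\alpha$, possibly of order zero, vanishes while $\nabla_yF_\alpha$ does not. Fix $n$ rows and a multi-index $\alpha_t$ for each of them. The conditions
$$F_{\alpha_t}(y_t,\pi)=0,\qquad \nabla_yF_{\alpha_t}(y_t,\pi)\ne0$$
define a submanifold of codimension $n$ in $\mathbb C^{N\times p}\times\mathcal P$, because the equations involve different rows. The set in question is covered by the projections of these countably many submanifolds. ■

Let $\mathcal H\subset\mathcal W$ be the space of Hermitian matrices, so that $\dim\mathcal H=p^2$ and $\dim\mathcal W=2p^2-p$. For any $Z\in\mathbb C^{N\times p}$ with rows $z_t$, define
$$\Phi(Z)=\big(Z^HZ/N,\;W(Z)\big)=\frac1N\sum_t\phi(z_t),\qquad \phi(z)=\big(z^Hz,\;z^Hg(z)\big)\in\mathcal H\times\mathcal W .$$
Let $\mathcal Z_E$ be the manifold of matrices whose zero entries occupy exactly the set of positions $E$. It has dimension $2Np-2|E|$, and $\Phi$ is smooth on it. Call $Z\in\mathcal Z_E$ *free* if $\Phi|_{\mathcal Z_E}$ is a submersion at $Z$.

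*Lemma 4:* Let $G$ be admissible and $N\ge6p^2$.

(a) For almost every $Y$, the matrix $YM$ is free for every invertible $M$.

(b) The nonfree points of $\mathcal Z_\emptyset$ form a set of Hausdorff dimension at most $2Np-3p^2$. At every free point of $\mathcal Z_\emptyset\cap\mathcal S$, the map $W|_{\mathcal S}$ is a submersion.

*Proof:* Let $\ell$ be a nonzero linear functional on $\mathcal H\times\mathcal W$. For a row $z=(\zeta_1,\dots,\zeta_p)$, we can write
$$\ell\phi(z)=\sum_{i,j}\Re\big\{\bar\zeta_i\big(\Lambda_{ij}\zeta_j+B_{ij}g(\zeta_j)\big)\big\},$$
with $\Lambda\in\mathcal H$ and $B\in\mathcal W$ not both zero. We claim that $\nabla(\ell\phi)$ is not flat at any $z$ without zero entries.

Suppose that it is. For $i\ne j$, apply the Laplacian in $\zeta_j$ and then $\partial/\partial\bar\zeta_i$ to $\ell\phi$. The result is $\frac12B_{ij}(\nabla\Delta G)(\zeta_j)$, and it must be flat. Admissibility gives $B_{ij}=0$. Applying $\partial^2/\partial\bar\zeta_i\partial\zeta_j$ now gives $\Lambda_{ij}=0$. With $r_j=|\zeta_j|$, what remains is
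$$\sum_j\big(\Lambda_{jj}r_j^2+B_{jj}r_jf'(r_j)\big).$$
The operator $r_j^{-1}\partial/\partial r_j$ sends this to $2\Lambda_{jj}+B_{jj}\Delta G(\zeta_j)$, which must also be flat. Hence $B_{jj}=\Lambda_{jj}=0$, a contradiction.

Consequently $F(y,(M,\ell))=\|(\nabla\ell\phi)(yM)\|^2$ satisfies the hypothesis of Lemma 3 on the set where $yM$ has no zero entry. For invertible $M$ and $\|\ell\|=1$, there are fewer than $5p^2$ parameters.

For almost every $Y$, any $p$ rows are linearly independent. Each column of $YM$ then has at most $p-1$ zeros, so at least $N-p(p-1)\ge5p^2$ rows of $YM$ have no zero entry. These rows can be varied freely within $\mathcal Z_E$. If $YM$ is not free, some unit $\ell$ annihilates the image of the derivative of $\Phi|_{\mathcal Z_E}$, and $F$ vanishes at all the corresponding rows of $Y$. Lemma 3 proves (a).

For the dimension bound in (b), use $M=I$, $n=N$ and fewer than $3p^2$ parameters. The last claim holds because $\mathcal S$ is a level set of the first component of $\Phi$. ■

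*Proof of properties 1–3:* Let $\mathcal C_{E,r}$ consist of the free $Z\in\mathcal Z_E$ for which $Z^HZ=NI$ and $W(Z)$ is Hermitian of rank $r$. The Hermitian matrices of rank $r$ form a manifold of codimension $(p-r)^2$ in $\mathcal H$. Thus $\mathcal C_{E,r}$, if nonempty, is a manifold with
$$\dim\mathcal C_{E,r}=2Np-(2p^2-p)-2|E|-(p-r)^2. \tag{6}$$
It is invariant under right multiplication by diagonal unitary matrices.

Consider the finitely many smooth maps
$$\mathcal C_{E,r}\times GL_p(\mathbb C)\to\mathbb C^{N\times p},\qquad (Z,P)\mapsto ZP .$$
By Sard's theorem, almost every $Y$ is a regular value of all of them. Take such a $Y$ that has full rank and satisfies Lemma 4(a).

Let $\Theta$ be critical, and write $Z=X\Theta=YM$. By (5), $Z$ belongs to some $\mathcal C_{E,r}$. Regularity at $(Z,M^{-1})$ gives
$$T_Z\mathcal C_{E,r}+Z\,\mathbb C^{p\times p}=\mathbb C^{N\times p}. \tag{7}$$
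The second summand has dimension $2p^2$. Both summands contain the $p$-dimensional space of matrices $ZA$ with $A$ diagonal and skew-Hermitian. Comparing (6) with (7) forces $E=\emptyset$ and $r=p$, which are properties 1 and 2. It also shows that the two summands intersect in exactly that space.

Now let $A$ lie in the kernel of $a-b$. Along $Ze^{tA}$, the first component of $\Phi$ is constant. The skew-Hermitian part of the second is $R(\Theta e^{tA})$, whose derivative at $t=0$ vanishes. Hence $ZA\in T_Z\mathcal C_{\emptyset,p}$, and so $A$ is diagonal. The reverse inclusion follows from phase invariance. This proves property 3.

Each critical orbit is therefore isolated in the compact critical set, so there are finitely many.

*Proof of property 4:* The function $f'$ is analytic and nondecreasing on $(0,\infty)$, tends to $0$ at $0$, and is not identically zero. Hence $f'>0$ and $f''\not\equiv0$. The Hessian of $G$ at $u\ne0$ has eigenvalues $f''(|u|)\ge0$ and $f'(|u|)/|u|>0$.

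Suppose that $a(A,A)=0$ and that column $j$ of $A$ is nonzero. Let $v,w\ne0$ be the $j$th columns of $M$ and $MA$. Each term in the Hessian of (2) is nonnegative, so
$$f''(|y_tv|)\,|y_tw|^2=0\qquad\text{for all }t .$$
By property 1, every $y_tv$ is nonzero. The left side, as a function of the row $y$, is analytic and not identically zero on the connected set $\{yv\ne0\}$. It is therefore nowhere flat. There are $4p<N$ parameters $(v,w)$, so Lemma 3 excludes this for almost every $Y$. ■

## APPENDIX II
## PROOF OF PROPOSITION 1

*Part (a):* The example is a discrete relative of the oscillating gradient trajectories found by Grandjean for degenerate metrics [18].

Let $\xi=\Theta_{11}$ and $u=\Im\xi$, and let $V$ be the lower right $2\times2$ block of $\Theta$. Put
$$m=(1,u)^T,\qquad n=(-u,1)^T,\qquad \eta=\Re\{V_{12}+2uV_{22}\}-3u,$$
and define
$$\mathcal J=\gamma\big(3\Re\xi+\tfrac12u^2\big)+u^8\,\Re\{m^TVm\}+\tfrac12u^{10}\eta^2+\tfrac12u^{14}\|V\|^2 .$$
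On $\mathcal D$, the Hessian in a direction with components $\dot u,\dot V$ is at least
$$(\gamma-C)\dot u^2-2C|u|^7|\dot u|\,\|\dot V\|+u^{14}\|\dot V\|^2,$$
where $C$ does not depend on $\gamma$. Fix $\gamma\ge C+C^2$. Then $\mathcal J$ is convex on $\mathcal D$.

For $s=\pm1$, say that a unitary $\Theta=\mathrm{diag}(\xi,V)$ is in *state $s$* if
$$V\text{ is real},\qquad 0<u\le u_0,\qquad |\eta-su|\le u/2 .$$
We show that, for small $u_0$, one step takes state $s$ to state $-s$. All error terms below are uniform over both states.

The gradient is block diagonal. Its first entry is $3\gamma+i(\gamma u+O(u^7))$, so the next value of $u$ is $u'=u/3+O(u^3)$. Its second block is $u^8P$, where
$$P=mm^T+E,\qquad E=u^2\eta\begin{bmatrix}0&1\\0&2u\end{bmatrix}+u^6V=O(u^3).$$
The cofactor matrix of $mm^T$ is $nn^T$. Therefore
$$\det P=n^TEn+\det E=u^3\eta+O(u^6),$$
which is nonzero and has sign $s$. In particular, the gradient is nonsingular.

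By the singular value decomposition, the polar factor of a real $2\times2$ matrix $P$ with determinant of sign $s$ is a positive multiple of $P+s\,\mathrm{cof}(P)$. Hence
$$V'=\frac{mm^T+s\,nn^T}{1+u^2}+O(u^3).$$
This gives $V'_{12}=(1-s)u+O(u^3)$ and $V'_{22}=s+O(u^2)$, and so
$$\eta'=(1-s)u+(2s-3)\frac u3+O(u^3)=-su'+O(u^3).$$
The next iterate is therefore in state $-s$.

A start with $V=I$ and small $u>0$ is in state $-1$. Along its run, $u\to0$, and $V_{22}$ has the two accumulation points $\pm1$.

*Part (b):* We adapt the classical spiral examples for gradient methods; see [9]. Put $\rho=|\Theta_{12}|^{-2}$ and
$$F(\Theta)=-\exp\big(-\rho-2\Re\{e^{-i\rho}\det\Theta\}\big),$$
with $F=0$ where $\Theta_{12}=0$. This function is $C^\infty$. For large $\gamma$, the objective $\mathcal J=\frac\gamma2\|\Theta\|^2+F$ is strongly convex on $\mathcal D$ and has nonsingular gradient on $\mathcal U$.

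The iterate $\Theta_{k+1}$ is the unitary matrix nearest to $\Theta_k+\nabla F(\Theta_k)/\gamma$. Thus
$$\|D_k\|\le2\|\nabla F(\Theta_k)\|/\gamma\le C\rho_k^{3/2}e^{-\rho_k}/\gamma. \tag{8}$$
For large $\gamma$ this is less than $\frac12\rho_k^{-1/2}$, so $\rho_k$ stays finite if $\rho_0$ is.

Write $\det\Theta=e^{i\theta}$ on $\mathcal U$. By Lemma 1, the quantity $\chi=\rho+2\cos(\rho-\theta)$ is nondecreasing along a run. Start with $6<\rho_0<\infty$, so that $\rho_k>2$ for all $k$.

Where $1<\rho<\infty$, the map $(\rho,\theta)$ is a submersion on $\mathcal U$, and $\partial_\rho\chi+\partial_\theta\chi=1$. This region therefore contains no critical point. Lemma 1 gives $\rho_k\to\infty$, and then (8) gives $\rho_{k+1}-\rho_k\to0$.

Suppose that $\det\Theta_k\to e^{i\theta_*}$. For a large integer $j$, consider the first indices at which $\rho_k$ exceeds $\theta_*+2\pi j$ and $\theta_*+2\pi j+\pi$. Between them, $\chi$ changes by $\pi-4+o(1)<0$. This contradicts monotonicity, so the run diverges. ■
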